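\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\vX}{\mathbf X}
\newcommand{\vZ}{\mathbf Z}
\newcommand{\vW}{\mathbf W}
\newcommand{\vx}{\mathbf x}
\newcommand{\vb}{\boldsymbol\beta}
\newcommand{\va}{\boldsymbol\alpha}
\newcommand{\vD}{\boldsymbol\Delta}
\newcommand{\tX}{\tilde{\mathbb X}}
\newcommand{\hull}[1]{\langle #1\rangle}

\title{Testing Linear Operator Constraints with Unrecoverable Response Functions: A Characterization of Spline Pre-smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shape constraint in function-on-scalar regression is often tested by smoothing each incomplete response and treating the result as fully observed. The usual theory requires the smoothed curves to converge to the true ones. We ask which smoothers give a valid and consistent test when they do not converge. If each curve is penalized by the operator that defines the constraint, the $L^2$ test has the correct asymptotic level for every distribution of the observation pattern, and it detects every alternative that shows on the individual records. To test for a polynomial of degree less than $r$, it is enough that a positive fraction of subjects have $r+1$ noisy measurements at random times. The main result is a converse. Consider linear smoothers with $C^r$ output that depend continuously on the visit times, with continuously observed segments kept and extended by polynomials. Unless such a smoother returns weighted natural splines, with one weight common to all subjects, there is a design under which a departure from the constraint cancels exactly in the average. For interpolation with $r\ge2$, this characterizes weighted natural splines. On a finite grid with covariate-dependent sampling, the same requirement forces kriging, without any regularity assumption.
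\end{abstract}

\section{Introduction}

We study tests of shape constraints that are applied to pre-smoothed functional responses, when each response is too sparse or too fragmentary to be recovered. The sampling of subject $i$ is described by a random measure $\mu_i$ on $[0,1]$ of mass at most one. It may be the empirical measure of a few visit times, or Lebesgue measure on the observed segments. We observe $\mu_i$, covariates $\vX_i\in\R^p$ and $\vZ_i\in\R^q$, and
\begin{equation}\label{model}
y_i=\vX_i^\top\vb+\vZ_i^\top\va+U_i+e_i\qquad\text{in }L^2(\mu_i).
\end{equation}
Here $e_i$ collects the error process and the measurement errors. The null hypothesis is
\begin{equation}\label{null}
H_0:\ \cC\beta_j=0,\quad j=1,\dots,p,
\end{equation}
for a linear operator $\cC$ with finite-dimensional kernel $V$. The subject effect $U_i$ takes values in $V$ and may be zero. The leading case is $\cC=D^r$, the $r$th derivative, so that $r=1,2,3$ give constant, linear and quadratic trends.

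Park, Han and Simpson \cite{PHS} test \eqref{null} by the $L^2$ distance between constrained and unconstrained fits. For discrete data they pre-smooth with a Nadaraya--Watson estimator and show that smoothing is negligible when every subject has at least $n^\theta$ measurements, $\theta>5/3$. This follows the approach of Zhang and Chen \cite{ZC}, who also need the number of measurements per curve to diverge. For discretely sampled fragments, the 2022 preprint of \cite{PHS} further assumes that the observation indicator satisfies $P\{\delta(s)\ne\delta(t)\}\le C|s-t|^{\kappa}$ with $\kappa>2$. Dividing $[s,t]$ into many equal steps shows that this forces $\delta(s)=\delta(t)$ almost surely, so proper fragments are not covered. Sparse sampling is left open there.

Other tests handle sparse data by pooling information across subjects \cite{SLCR,Wang}. Recent work gives minimax separation rates \cite{MD} and nonasymptotic Gaussian approximations \cite{PS}. Both of these papers take the visit times to be i.i.d., with a positive density, and independent of the curves. None of this work describes the two-step procedure when its first step is inconsistent. In that case the procedure tests the \emph{average reconstruction} of $\vb$ over the sampling distribution. Validity is easy to arrange by making the smoother preserve $V$. Consistency is harder, because the distortions of different subjects may cancel a real departure. We call such a cancellation a blind spot, and we ask which smoothers have none.

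There are three contributions. First, smoothing splines built from $\cC$ give a valid and consistent test with no growth condition on the number of measurements (Theorem~\ref{thm:test}). Visits may be dependent, clustered in short windows, and driven by $U_i$. Second, within a broad class of linear smoothers, only weighted natural splines avoid blind spots (Theorem~\ref{thm:main}). In particular, every continuous choice of bandwidth leaves a blind spot for Gaussian-kernel local polynomials of degree $r-1$. Third, on a finite grid with covariate-dependent sampling, only rules of kriging form avoid them (Theorem~\ref{thm:grid}). We know of no earlier versions of the two converse theorems.

The first result combines classical ideas. Penalties adapted to a parametric model appear in \cite{Wahba,HR}, and are used for testing in \cite{CKWY}. Subject effects are removed by projection in \cite{VSL}. The null space of an average of positive operators is central to randomized linear solvers \cite{RT}, and averages of interpolators over random sites are studied in \cite{Lom}. The converse theorems borrow the determinant sign criterion for injectivity from reaction network theory \cite{MFR}, the sign property of matrices with nonnegative principal minors \cite{FP}, and the separation argument of Lyapunov diagonal stability \cite{BBP}.

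Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives two explicit blind spots, and Section~\ref{sec:disc} discusses limitations. The Appendix contains the implementation and the proofs.

\section{Main results}\label{sec:main}

\subsection{Spline pre-smoothing under arbitrary sampling}\label{sec:spline}

Let $\cH$ be a separable Hilbert space continuously embedded in $C[0,1]$. Let $\cC$ be a bounded operator with closed range from $\cH$ into a Hilbert space, and let $\cL$ be the $L^2[0,1]$ projection onto $V=\ker\cC$. By the open mapping theorem, there is $c_0$ such that $\|f-\cL f\|_\infty\le c_0\|\cC f\|$. Examples are $D^r$ on the Sobolev space $H^r$, and $f\mapsto f-\cL f$ on $H^1$ for any finite-dimensional $V\subset H^1$.

\subsubsection{The smoother and the test statistic}

For a smoothing parameter $\lambda_i=\lambda(\mu_i)\in(0,\infty)$, define
\begin{equation}\label{spline}
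\tilde Y_i\in\operatorname*{argmin}_{f\in\cH}\ \int(y_i-f)^2\,d\mu_i+\lambda_i\|\cC f\|^2 .
\end{equation}
The function $F_i=\tilde Y_i-\cL\tilde Y_i$ is unique and linear in $y_i$, and we write $F_i=G_{\mu_i}y_i$. With $\vW_i=(\vX_i^\top,\vZ_i^\top)^\top$, we assume the following.
\begin{itemize}
\item[C1:] The $(\vW_i,\mu_i,e_i)$ are i.i.d.\ and jointly measurable, $E|\vW_i|^4<\infty$, and $E\vW_i\vW_i^\top$ is nonsingular. All coefficient functions lie in $\cH$.
\item[C2:] $\mu_i$ is independent of $\vW_i$.
\item[C3:] Conditionally on $(\vW_i,\mu_i)$, the error $e_i$ has mean zero in $L^2(\mu_i)$, and $\int e_i^2\,d\mu_i$ has mean at most a constant $\sigma^2$.
\item[C4:] $E\lambda_i^{-1}<\infty$.
\end{itemize}
The law of $\mu_i$ does not change with $n$, and a constant $\lambda_i$ satisfies C4. Nothing is assumed about $U_i\in V$. For example, dropout may depend on a subject's random intercept and slope when linearity is tested.

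Let $\tX$, with rows $\tilde\vX_i^\top$, be the design matrix of $\vX$ after regressing out $\vZ$, and let $\tilde\vb=(\tX^\top\tX)^{-1}\sum_i\tilde\vX_i\tilde Y_i$. We use the statistic of \cite{PHS},
\[
T_n=\int_0^1(\tilde\vb-\cL\tilde\vb)^\top(\tX^\top\tX)(\tilde\vb-\cL\tilde\vb)\,dt .
\]
Let $\hat\xi_i$ be the residuals from regressing $F_i$ on $\vW_i$, and put $\hat\zeta_i=(\tX^\top\tX)^{-1/2}\tilde\vX_i\hat\xi_i$. Let $\hat\theta_m$ be the eigenvalues of $\hat\Gamma=\sum_i\hat\zeta_i\otimes\hat\zeta_i$ on $L^2[0,1]^p$. The test rejects when $T_n$ exceeds the upper $\alpha$ quantile of $\sum_m\hat\theta_mg_m^2$, where the $g_m$ are i.i.d.\ standard normal.

\subsubsection{Level and power}

Define the average reconstruction $Sf=E\,G_{\mu_i}f$. Let $d_\mu(f)$ be the distance from $f$ to $V$ in $L^2(\mu)$. We call $f$ \emph{visible} if $P\{d_{\mu_i}(f)>0\}>0$. A vector of functions is visible if one of its components is.

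\begin{lem}\label{lem:S}
For every $f\in\cH$,
\[
\langle\cC f,\cC Sf\rangle\ \ge\ E\,\frac{d_{\mu_i}(f)^2}{\lambda_i+c_0^2},
\]
and $Sf\ne0$ if and only if $f$ is visible.
\end{lem}

Let $\vX_i^\circ$ be the residual of the population linear regression of $\vX_i$ on $\vZ_i$, and let $\Psi=E\vX_i^\circ\vX_i^{\circ\top}$. Put $\xi_i=\vZ_i^\top(G_{\mu_i}-S)\va+G_{\mu_i}e_i$, and let $\Gamma$ be the covariance operator of $\zeta_i=\Psi^{-1/2}\vX_i^\circ\xi_i$.

\begin{thm}\label{thm:test}
Assume C1--C4 and $\Gamma\ne0$. Let $\vb=\vb_0+n^{-\tau/2}\vD$ with $\vb_0\in V^p$, $\vD\in\cH^p$ and $\tau\in[0,1]$.
\begin{enumerate}
\item[(i)] If $\vD$ is not visible, and in particular under $H_0$, the rejection probability tends to $\alpha$. The data then have the law of a null model \eqref{model}, so no level-$\alpha$ test has power above $\alpha$.
\item[(ii)] If $\vD$ is visible and $\tau=1$, then $T_n\stackrel d\to\|\mathbb G+\Psi^{1/2}S\vD\|^2$, where $\mathbb G$ is centered Gaussian with covariance $\Gamma$. The limiting power exceeds $\alpha$.
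\item[(iii)] If $\vD$ is visible and $\tau<1$, the power tends to one.
\end{enumerate}
\end{thm}

The next result treats the composite sampling scheme of \cite{PHS}. A subject has $N$ candidate times, i.i.d.\ with a positive density, and is measured at those that fall in a random set $\mathscr I$. The candidate times, $N$ and $\mathscr I$ are independent.

\begin{cor}\label{cor:sparse}
Let $\cC=D^r$. Suppose that each $t\in(0,1)$ is interior to $\mathscr I$ with positive probability. If $P(N\ge r+1)>0$, then every $\vD\notin V^p$ is visible. If $N\le r$ almost surely, none is.
\end{cor}

\begin{rmk}
Three noisy measurements on some of the subjects are therefore enough to test linearity, even on arbitrarily short fragments. The limit law is in general not that of the complete-data statistic, so the covariance must be estimated from the smoothed curves themselves.
\end{rmk}

\subsection{Smoothers without blind spots}\label{sec:converse}

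From now on $\cC=D^r$, and $V$ consists of the polynomials of degree less than $r$. A \emph{schedule} is a finite set $I\subset(0,1)$ with $|I|\ge r+1$. It is \emph{minimal} if $|I|=r+1$. A \emph{rule} assigns to each schedule a linear map $R_I:\R^I\to C^r[0,1]$ with two properties.
\begin{itemize}
\item[R1:] $R_I$ maps $V|_I$ into $V$.
\item[R2:] On minimal schedules, $R_I$ depends continuously on the points of $I$.
\end{itemize}
Without R1, some null curve would have its reconstruction outside $V$, and the test would be invalid. We write $R_If$ for $R_I(f|_I)$.

A sample may also contain subjects observed on a \emph{segment}, a closed interval $J\subset[0,1]$ of positive length. For these, $R_Jf$ equals $f$ on $J$ and is continued by its Taylor polynomials of degree $r-1$ at the endpoints. Thus $D^rR_Jf=1_JD^rf$. This is the limit of both \eqref{spline} and the Gaussian-kernel local polynomial of degree $r-1$ on a smooth noiseless segment, as the amount of smoothing vanishes.

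A rule has a \emph{blind spot} if there are finitely many schedules or segments $I_j$, weights $\pi_j>0$ and $\beta\in H^r$ such that
\begin{equation}\label{blind}
\sum_j\pi_jR_{I_j}\beta\in V,\qquad\text{although }\beta|_{I_j}\notin V|_{I_j}\text{ for some }j .
\end{equation}
To interpret this, take the intercept-only model and draw the patterns independently of the curves, with probabilities proportional to $\pi_j$. Then $\beta$ is visible, but the $F_i$ computed from the rule are i.i.d.\ with mean zero. If their variance is finite and nonzero, the proof of Theorem~\ref{thm:test}(i) shows that the power tends to $\alpha$. The same holds for every multiple of $\beta$.

Write $k(x,t)=(x-t)_+^{r-1}/(r-1)!$. Call an $I\times I$ matrix $B$ \emph{admissible} if $\ker B=V|_I$ and $y^\top By\ge0$ for all $y$. Call it \emph{strictly admissible} if also $y^\top By>0$ for $y\notin V|_I$. Symmetry is not required. A \emph{weight} is a continuous function $w\ge0$ on $(0,1)$ that is positive on a dense set.

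\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(i)] Let $r\ge2$. If a rule has no blind spot, there are a single weight $w$ and admissible matrices $B_I$ such that, for all schedules $I$ and all $y\in\R^I$,
\begin{equation}\label{form}
D^rR_Iy(t)=w(t)\sum_{x\in I}(B_Iy)_x\,k(x,t),\qquad 0<t<1 .
\end{equation}
\item[(ii)] If \eqref{form} holds with a weight $w$ and strictly admissible $B_I$, there is no blind spot.
\item[(iii)] If $r=1$, every rule has a blind spot.
\end{enumerate}
\end{thm}

For $w=1$, equation \eqref{form} says that $R_Iy$ is a natural spline of degree $2r-1$ with knots at the visits. The smoothing splines \eqref{spline} have this form with strictly admissible $B_I$. The definition of a rule involves no locality, positivity or variational principle; these all follow from the absence of blind spots. Part (iii) says that a smoother for testing constancy cannot have $C^1$ output. Linear splines have corners, and the proof of (ii) applies to them.

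\begin{cor}\label{cor:interp}
\begin{enumerate}
\item[(i)] Let $r\ge2$. An interpolating rule has no blind spot if and only if there is a weight $w$ such that every $R_Iy$ minimizes $\int(D^rf)^2/w$ among the interpolants $f\in H^r$ of $y$. Here $0/0=0$.
\item[(ii)] For any $r\ge1$, a rule whose outputs all lie in $C^{2r-1}$ has a blind spot. This includes local polynomial smoothing of degree $r-1$ with any positive $C^\infty$ kernel and any bandwidth that depends continuously on the schedule.
\end{enumerate}
\end{cor}

\subsection{Covariate-dependent sampling on a grid}\label{sec:grid}

The treatment of segments matters in Theorem~\ref{thm:main}, since it selects the weighted $D^r$ penalties among all penalties with kernel $V$. We now give a converse with no such convention and no continuity assumption. In exchange, the schedule may depend on the covariates.

Fix a finite grid $\cG$ with at least $r+1$ points and regard $V$ as a subspace of $\R^\cG$. A \emph{grid rule} assigns to each $I\subset\cG$ with $|I|\ge r+1$ a linear map $R_I:\R^I\to\R^\cG$ satisfying R1. It has a \emph{regression blind spot} if there are $p\ge1$, $\vb\in(\R^\cG)^p$ and finitely many $I_j$, $\vx_j\in\R^p$, $\pi_j>0$ with
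\[
\sum_j\pi_j\vx_j\,R_{I_j}(\vx_j^\top\vb)\in V^p,\qquad\text{although }\vx_j^\top\vb|_{I_j}\notin V|_{I_j}\text{ for some }j .
\]
The population least-squares coefficient of the smoothed responses then satisfies \eqref{null}.

\begin{thm}\label{thm:grid}
If a grid rule has no regression blind spot, there are admissible $B_I$ and a single $\cG\times\cG$ matrix $K$, mapping $V^\perp$ bijectively onto itself, such that
\begin{equation}\label{krig}
R_Iy-\sum_{x\in I}(B_Iy)_x\,K(\cdot,x)\in V\qquad\text{for all }I\text{ and }y .
\end{equation}
Conversely, \eqref{krig} with such a $K$ and strictly admissible $B_I$ excludes regression blind spots.
\end{thm}

For an interpolating rule, \eqref{krig} is the dual form of universal kriging with trend space $V$ and a possibly nonsymmetric kernel $K$.

\section{Examples of blind spots}\label{sec:ex}

\subsection{Nadaraya--Watson smoothing and a constant trend}

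Take the Gaussian kernel with any bandwidth $h$, and schedules $I_j=\{\frac12-u_j,\frac12+u_j\}$ with $0<u_1<u_2<\frac12$. Put $\phi_j(t)=\tanh\{u_j(t-\frac12)/h^2\}$. If $\beta$ is odd about $\frac12$, then $R_{I_j}\beta=\beta(\frac12+u_j)\phi_j$.

The function $x\mapsto\log\tanh e^x$ is strictly concave, since its derivative $2e^x/\sinh(2e^x)$ decreases. Hence the $2\times2$ matrix $[\tanh(u_iu_j/h^2)]$ has negative determinant. Let $c$ be an eigenvector for its negative eigenvalue $-\vartheta$, and set $\beta=c_1\phi_1+c_2\phi_2$. Then $\beta(\frac12+u_j)=-\vartheta c_j$, so
\[
\vartheta\beta+R_{I_1}\beta+R_{I_2}\beta=0 .
\]
For $h=0.2$, $u_1=0.1$ and $u_2=0.4$, we get $\vartheta\approx0.228$. In this design about $10\%$ of the curves are complete, and the others are split equally between the two schedules. The complete curves alone would reveal the trend with power tending to one. Adding the kernel-smoothed subjects reduces the limiting power to $\alpha$. No extrapolation of segments is involved.

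\subsection{Linear interpolation and a linear trend}

Let $r=2$, join the observations by straight lines, and extend the end pieces. This preserves $V$, but it is the spline of $D$ rather than $D^2$. Its output is not $C^2$, so Theorem~\ref{thm:main} does not apply, but it also has a blind spot. Let $s=t-\frac12$ and $\beta=s^4-0.12s^2$. The schedules $\{0.3,0.5,0.7\}$ and $\{0.1,0.5,0.9\}$ give the reconstructions $-0.016|s|$ and $0.016|s|$, which cancel. By Corollary~\ref{cor:interp}(i), natural cubic interpolation admits no such cancellation.

\section{Discussion}\label{sec:disc}

A two-step test does not need accurate individual curves. It needs their departures from $V$ to add up without cancelling. Splines built from the tested operator guarantee this, and within the classes considered here essentially nothing else does. The ergonomics analysis in \cite{PHS} tests linearity on spline-smoothed curves and appeals to the asymptotic equivalence of splines and kernels. For cubic splines with smoothing parameters as in C4, Theorem~\ref{thm:test} supports that pairing directly.

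The results have limits. The smoothers are linear, so cross-validation on the responses is not covered. For non-interpolating rules, and in Theorem~\ref{thm:grid}, the necessary and sufficient conditions differ by the strictness of one inequality. Theorem~\ref{thm:main} does not classify smoothers whose output is rougher than $C^r$. Exact blind spots occur at particular designs, and we have not studied finite-sample power near them. Finally, we do not claim that the test attains minimax separation rates, such as those of \cite{MD} for i.i.d.\ visits.

\appendix
\section{Technical Details}

\subsection{Numerical Implementation}

For $\cC=D^r$ and discrete data, \eqref{spline} is the ordinary smoothing spline of degree $2r-1$, extended by polynomials of degree $r-1$ beyond the extreme visits. Subjects with at most $r$ visits have $F_i=0$. With $h_{ij}=\tilde\vX_i^\top(\tX^\top\tX)^{-1}\tilde\vX_j$, we have $T_n=\sum_{i,j}h_{ij}\int F_iF_j$. The nonzero $\hat\theta_m$ are the nonzero eigenvalues of the $n\times n$ matrix $[h_{ij}\int\hat\xi_i\hat\xi_j]$.

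\subsection{Technical Details for Section~\ref{sec:spline}}

\subsubsection*{Proof of Lemma~\ref{lem:S}}

Give $\cH_1=\{f\in\cH:\cL f=0\}$ the equivalent Hilbert norm $\|\cC f\|$. Let $\Pi_\mu$ be the projection of $L^2(\mu)$ onto the orthogonal complement of $V$, and let $\Theta:\cH_1\to L^2(\mu)$ be $f\mapsto\Pi_\mu f$. Then $\|\Theta\|\le c_0$. Minimizing \eqref{spline} first over the component in $V$ leaves a ridge regression, so
\[
G_\mu=(\Theta^*\Theta+\lambda)^{-1}\Theta^*\Pi_\mu .
\]
For $f\in\cH$ and $f_1=f-\cL f$, we have $\Pi_\mu f=\Theta f_1$ and $\|\Theta f_1\|=d_\mu(f)$. The spectral theorem gives
\begin{equation}\label{bounds}
\|\cC G_\mu y\|^2\le\frac{\|y\|_{L^2(\mu)}^2}{4\lambda},\quad
\|\cC G_\mu f\|\le\|\cC f\|,\quad
\langle\cC f,\cC G_\mu f\rangle\ge\frac{d_\mu(f)^2}{\lambda+c_0^2}.
\end{equation}
Taking expectations proves the inequality, so $Sf\neq0$ for visible $f$. If $f$ is not visible, then $G_{\mu_i}f=0$ almost surely. \qed

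\subsubsection*{Proof of Theorem~\ref{thm:test}}

Since $G_\mu$ annihilates $V$,
\[
F_i=n^{-\tau/2}\vX_i^\top S\vD+\vZ_i^\top S\va+\xi_{in},\qquad
\xi_{in}=\xi_i+n^{-\tau/2}\vX_i^\top(G_{\mu_i}-S)\vD .
\]
By C2--C4 and \eqref{bounds}, $E(\xi_{in}\mid\vW_i)=0$ and $E(\|\xi_{in}\|^2\mid\vW_i)\le C(1+|\vW_i|^2)$. Hence $n^{-1/2}\sum_i\vW_i\xi_{in}=O_P(1)$. Also $\tX^\top\tX/n\to\Psi$ in probability, and $\tilde\vX_i-\vX_i^\circ$ is a common $o_P(1)$ matrix times $\vZ_i$. With $\zeta_{in}=\Psi^{-1/2}\vX_i^\circ\xi_{in}$, it follows that
\begin{equation}\label{expand}
(\tX^\top\tX)^{1/2}(\tilde\vb-\cL\tilde\vb)
=n^{\frac{1-\tau}2}\{\Psi^{1/2}+o_P(1)\}S\vD+n^{-1/2}\sum_i\zeta_{in}+o_P(1).
\end{equation}
Moreover $\hat\xi_i-\xi_{in}$ is $\vW_i^\top$ times a common vector of functions of norm $O_P(n^{-1/2})$. Together with C1, this gives $\sum_i\|\hat\zeta_i-n^{-1/2}\zeta_{in}\|^2=o_P(1)$. In particular $\operatorname{tr}\hat\Gamma=O_P(1)$. The critical value is at most $\operatorname{tr}\hat\Gamma/\alpha$, so \eqref{expand} and Lemma~\ref{lem:S} prove (iii).

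In case (i), $S\vD=0$ and $\zeta_{in}=\zeta_i$. In case (ii), $E\|\zeta_{in}-\zeta_i\|^2\to0$. In both cases the Hilbert space central limit theorem gives $n^{-1/2}\sum_i\zeta_{in}\stackrel d\to\mathbb G$. The law of large numbers for trace-class operators and the Cauchy--Schwarz inequality give $\hat\Gamma\to\Gamma$ in trace norm, in probability. The ordered eigenvalues therefore converge in $\ell^1$. Since $\Gamma\ne0$, the distribution function of $\|\mathbb G\|^2$ is continuous and strictly increasing on $[0,\infty)$. So the critical value converges to its upper $\alpha$ quantile $t_\alpha>0$. This proves the limits in (i) and (ii). In case (i), $\vX_i^\top\vD$ agrees $\mu_i$-almost everywhere with an element of $V$, which can be absorbed into $U_i$.

In an eigenbasis of $\Gamma$, the limit in (ii) is $\sum_m(\theta_m^{1/2}g_m+d_m)^2$ with some $d_m\ne0$. Each summand is stochastically increasing in $|d_m|$, so we may set all but this one $d_m$ to zero. If $\theta_m=0$, the variable is $\|\mathbb G\|^2+d_m^2$, which exceeds $t_\alpha$ with probability above $\alpha$. If $\theta_m>0$, condition on the other summands. The shift strictly increases the rejection probability whenever their sum is below $t_\alpha$, an event of positive probability. \qed

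\subsubsection*{Proof of Corollary~\ref{cor:sparse}}

Each $t\in(0,1)$ lies in a rational open interval $O$ with $P(O\subset\mathscr I)>0$. Suppose $P(N\ge r+1)>0$ and $f$ is not visible. Then the $r$th divided difference of $f$ vanishes at almost every $(r+1)$-tuple in $O$, and hence at every tuple of distinct points in $O$. So $f$ is locally a polynomial of degree less than $r$, and $f\in V$. For the second claim, any $r$ values can be interpolated from $V$. \qed

\subsection{Technical Details for Section~\ref{sec:converse}}

We use one elementary fact repeatedly:
\begin{equation}\label{kernels}
\text{if }y^\top By\ge0\text{ for all }y,\text{ then }\ker B=\ker B^\top .
\end{equation}
Indeed, $Bv=0$ gives $(y+cv)^\top B(y+cv)=y^\top By+c\,v^\top By\ge0$ for all real $c$, so $v^\top B=0$. The reverse inclusion follows by transposition.

By Taylor's formula and R1, for $\beta\in H^r$ and $z=D^r\beta$,
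\[
D^rR_I\beta(s)=\int_0^1A_I(s,t)z(t)\,dt,\qquad A_I(s,t)=D^rR_I[k(\cdot,t)](s).
\]
For a minimal schedule $I=\{x_0<\dots<x_r\}$, let $[I]f$ be the divided difference and let $\hull I=(x_0,x_r)$. Put $M_I(t)=[I]k(\cdot,t)$ and $\nu_I=D^rR_I(x\mapsto x^r)$. By R1, $D^rR_If=\nu_I\,[I]f$, so $A_I(s,t)=\nu_I(s)M_I(t)$. By R2, $\nu_I(s)$ is jointly continuous in $(I,s)$.

The function $M_I$ is a B-spline. It vanishes outside $[x_0,x_r]$ and is positive and log-concave on $\hull I$ \cite{CS}. On $(x_0,x_1)$ it equals $c(I)(t-x_0)^{r-1}$ with $c$ smooth and positive, and there is a symmetric formula on $(x_{r-1},x_r)$. Each piece in $\hull I$ has exact degree $r-1$, because its top derivative is, up to sign, the divided difference of a nonconstant $0$--$1$ step, which is nonzero by Rolle's theorem. For $r\ge2$, $\log M_I$ is therefore strictly concave on $\hull I$.

In the following three lemmas, the rule has no blind spot.

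\begin{lem}\label{lem:sign}
Let $\cT=\{t_1,\dots,t_m\}\subset(0,1)$ and $A_I^\cT=[A_I(t_i,t_l)]_{i,l}$.
\begin{enumerate}
\item[(a)] For minimal schedules $I_1,\dots,I_m$, disjoint from $\cT$ if $r=1$,
\[
\det[\nu_{I_j}(t_i)]\,\det[M_{I_j}(t_i)]\ge0 .
\]
\item[(b)] Let $r\ge2$ and let $z\in\R^m$ have no zero entry. There is $a\in\R^m\setminus\{0\}$ with $a_iz_i\ge0$ for all $i$ and $a^\top A_I^\cT z\ge0$ for all schedules $I$.
\item[(c)] If finitely many $M_{I_j}$ are linearly independent in $L^2(O)$ for an open interval $O\subset(0,1)$, then so are the $\nu_{I_j}$.
\end{enumerate}
In particular, $\nu_I\ge0$ on $\hull I$, with strict inequality on a dense open subset.
\end{lem}

\begin{proof}
Let $A$ be a finite nonnegative combination of the $A_I$. If $r=1$, use only schedules disjoint from $\cT$. Write $A(s,t)=\sum_lu_l(s)v_l(t)$, a finite sum of bounded functions that are continuous at the points of $\cT$. For a positive step function $\omega$, put
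\[
d(\omega)=\det\Big[\delta_{ll'}+\int v_l\,\omega\,u_{l'}\Big].
\]
Suppose this matrix has a null vector $c\ne0$. Then $z=-\omega\sum_lc_lu_l$ satisfies $\int v_lz=c_l$. So $z\ne0$ and $z/\omega+\int A(\cdot,t)z(t)\,dt=0$. The function $1/\omega$ is almost everywhere a positive combination of indicators of segments covering $[0,1]$. Any $\beta$ with $D^r\beta=z$ then satisfies \eqref{blind}, which is excluded. Hence $d$ never vanishes, and scaling $\omega$ towards zero shows that $d(\omega)>0$.

Take $\omega=\epsilon+C(2\epsilon)^{-1}\sum_i1_{(t_i-\epsilon,t_i+\epsilon)}$ and let $\epsilon\downarrow0$. Sylvester's determinant identity gives $\det(\mathrm{Id}+CA^\cT)\ge0$. Letting $C\to\infty$ yields $\det A^\cT\ge0$. The choice $A=\sum_jA_{I_j}$ proves (a).

The same holds for subsets of $\cT$, so all principal minors of $A^\cT$ are nonnegative. Thus $\det(\mathrm{Id}+\Omega A^\cT)\ge1$ for every positive diagonal $\Omega$. If $z_i(A^\cT z)_i<0$ for all $i$, then $\Omega_{ii}=-z_i/(A^\cT z)_i$ would give $(\mathrm{Id}+\Omega A^\cT)z=0$. So the convex cone of vectors $(z_i(A^\cT z)_i)_i$, as $A$ varies, misses the open negative orthant. Separation gives a nonzero vector $b\ge0$ with nonnegative inner product with this cone. Then $a_i=b_iz_i$ proves (b).

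For (c), suppose $f=\sum_jc_j\nu_{I_j}$ vanishes on $O$ with $c\ne0$. Set $z=-f$ outside $O$. By the independence of the $M_{I_j}$, we can define $z$ on $O$ so that $\int M_{I_j}z=c_j$ for all $j$. Then $1_{O^c}z+\sum_j\nu_{I_j}\int M_{I_j}z=0$. This is a blind spot, formed by the $I_j$ and the segments making up $O^c$.

The last assertion follows from (a) and (c) with a single schedule.
\end{proof}

\begin{lem}\label{lem:weight}
Let $r\ge2$. There are a weight $w$ and constants $c_I>0$ such that $\nu_I=c_IwM_I$ on $\hull I$ for every minimal schedule $I$.
\end{lem}

\begin{proof}
Put $w_I=\nu_I/M_I$ on $\hull I$. Call $s$ \emph{regular} for $I$ if $s\in\hull I\setminus I$ and $\nu_I(s)>0$. This condition is open in $(I,s)$, and regular points are dense in $\hull I$. Fix a regular point $u$. For $J$ near $I$ and a regular $s\neq u$, put
\[
\rho_s(J)=M_J(s)/M_J(u),\qquad\sigma_s(J)=\nu_J(s)/\nu_J(u).
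\]
The function $\rho_s$ is smooth. Its derivative under translation of $J$ is nonzero, by strict log-concavity.

\emph{Step 1.} Suppose $s,t,u$ are distinct and regular for $I$, and the gradients $\nabla\rho_s(I)$, $\nabla\rho_t(I)$ are independent. We claim that, near $I$,
\begin{equation}\label{power}
\sigma_s=C\rho_s^\kappa,\qquad\sigma_t=C'\rho_t^\kappa,\qquad\text{with a common }\kappa\in\{0,1\}.
\end{equation}
Lemma~\ref{lem:sign}(a) with $m=2$ gives $\{\sigma_s(J)-\sigma_s(J')\}\{\rho_s(J)-\rho_s(J')\}\ge0$. If $\rho_s(J)=\rho_s(J')$, small translations of $J'$ in both directions and continuity give $\sigma_s(J)=\sigma_s(J')$. Thus $\log\sigma_s=\Phi_1(\log\rho_s)$ for a nondecreasing $\Phi_1$. Likewise $\log\sigma_t=\Phi_2(\log\rho_t)$, and $\sigma_s/\sigma_t$ is a function of $\rho_s/\rho_t$.

The pair $(\log\rho_s,\log\rho_t)$ covers an open square around its value at $I$. On this square, $\Phi_1(x)-\Phi_2(x')$ depends only on $x-x'$. Hence $\Phi_1(x+h)-\Phi_1(x)=\Phi_2(x'+h)-\Phi_2(x')$ for small $h$. This increment does not depend on $x$ or $x'$. It is locally additive and monotone in $h$, so it equals $\kappa h$. This gives the power laws in \eqref{power} for some $\kappa$.

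Lemma~\ref{lem:sign}(a) with $m=3$ now says that $(\rho,\rho')\mapsto(\rho^\kappa,\rho'^\kappa)$ never reverses the orientation of a triple of points in some open rectangle. Three distinct collinear points can be perturbed to either orientation, so their images are collinear. For $\kappa\ne0$, the image of a line $\rho+\rho'=c$ has slope $-\{(c-\rho)/\rho\}^{\kappa-1}$, which is constant only if $\kappa=1$.

\emph{Step 2.} We exclude $\kappa=0$. In that case $\sigma_t$ is constant on a ball $\mathcal B$ around $I$. Shrink $\mathcal B$ and choose a small interval $O\ni s$, so that the hypotheses of Step 1 hold at $J$ and $(s',t,u)$ for all $J\in\mathcal B$ and $s'\in O$. Each of the resulting exponents is zero, because $\sigma_t$ is constant and $\rho_t$ is not locally constant. So every $\sigma_{s'}$ is constant on $\mathcal B$, and $\nu_J$ is proportional to $\nu_I$ on $O$. Let $J$ be a small translate of $I$. On $O$, the functions $M_I$ and $M_J$ are a nonconstant polynomial and a translate of it, so they are independent. This contradicts Lemma~\ref{lem:sign}(c).

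\emph{Step 3.} Given distinct regular $s$ and $u$, a third point as in Step 1 exists. The nonzero vector $\nabla\rho_s(I)$ cannot be parallel to both the $x_0$ axis and the $x_r$ axis. Suppose it is not parallel to the first; the other case is symmetric. As $t\downarrow x_0$,
\[
(t-x_0)\nabla\log\rho_t(I)\to(1-r,0,\dots,0).
\]
So any regular $t$ close enough to $x_0$ will do. By \eqref{power} with $\kappa=1$, the ratio $w_J(s)/w_J(u)$ is constant for $J$ near $I$.

\emph{Step 4.} Let $I,J$ be minimal, and let $s,u\in\hull J$ be distinct and regular for $I$. Move the ordered points linearly along $I_\tau=(1-\tau)I+\tau J$, so that $s,u\in\hull{I_\tau}$ throughout. A point that misses one $I_\tau$ belongs to only finitely many of them. By Step 3 and continuity, the ratio of the values of $w_{I_\tau}$ at two such points is constant on any interval of $\tau$ where both values are defined and positive.

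Suppose $w_{I_\tau}(s)$ first vanishes at $\tau^*$, and take $v$ regular for $I_{\tau^*}$. Just before $\tau^*$, the ratio $w_{I_\tau}(s)/w_{I_\tau}(v)$ is a positive constant, yet it tends to zero. So $w_{I_\tau}(s)$ stays positive, and so does $w_{I_\tau}(u)$. Therefore $w_J(s)/w_I(s)=w_J(u)/w_I(u)>0$. By density and continuity, $w_J$ is a positive multiple of $w_I$ on $\hull I\cap\hull J$. Gluing along an increasing sequence of intervals $\hull I$ that exhausts $(0,1)$ defines $w$.
\end{proof}

Lemma~\ref{lem:weight} says nothing about larger schedules, or about $\nu_I$ outside $\hull I$. The next lemma reaches both, by showing that the vector $a$ in Lemma~\ref{lem:sign}(b) is unique up to scale for suitable $z$.

\begin{lem}\label{lem:psd}
Let $r\ge2$, let $L$ be any schedule, and let $z$ be a finitely supported function on $\{w>0\}\setminus L$. Then
\begin{equation}\label{psd}
\sum_{s,t}\frac{z(s)}{w(s)}\,A_L(s,t)\,z(t)\ge0 .
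\end{equation}
\end{lem}

\begin{proof}
Enlarge the support to a set $\cT=\{t_1<\dots<t_m\}\subset\{w>0\}\setminus L$ such that each of the $m+1$ cells of $(0,1)\setminus\cT$ contains at most one point of $L$. Then $m\ge2$. We show that the quadratic form \eqref{psd} is nonnegative on $\R^m$. Choose $\Xi\supset L$ with $r-1$ points in the first cell and one point in each other cell. Then $|\Xi|=m+r-1\ge r+1$.

\emph{Step 1.} We construct a spline with simple zeros on $\Xi$. We use the standard zero bound \cite[Chapter 4]{Sch}: a $C^{r-2}$ piecewise polynomial of degree at most $r-1$ with $i$ knots, none of whose pieces vanishes identically, has at most $r-1+i$ zeros off the knots, counted with multiplicity.

Let $P\in V$ be monic of degree $r-1$ and vanish at the points of $\Xi$ in the first cell. Set $f_0=P$ and $f_i=f_{i-1}+z_i^0k(\cdot,t_i)$, with $z_i^0$ chosen so that $f_i$ vanishes at the point of $\Xi$ in the cell just to the right of $t_i$. If no piece of $f_{i-1}$ vanishes, its prescribed zeros exhaust the bound. So $z_i^0\ne0$ and $f_i(t_i)=f_{i-1}(t_i)\ne0$, and no piece of $f_i$ vanishes. By induction and the zero bound, $f_m$ has a simple zero at each point of $\Xi$. Since $f_m|_L=0$, we have $A_L^\cT z^0=0$.

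\emph{Step 2.} Fix $z$ near $z^0$, take $a$ from Lemma~\ref{lem:sign}(b), and put
\[
f=P+\sum_iz_ik(\cdot,t_i),\qquad g=\sum_iw(t_i)a_ik(\cdot,t_i).
\]
We show that $w(t_i)a_i=\eta z_i$ for some $\eta>0$. For minimal $I$ with $\cT\subset\hull I$, Lemma~\ref{lem:weight} gives
\begin{equation}\label{same}
c_I\,[I]g\,[I]f=a^\top A_I^\cT z\ge0 .
\end{equation}
For $Q$ in a small ball around zero in $V$, the function $f-Q$ has simple zeros $x_j(Q)$ near the points of $\Xi$. They depend smoothly on $Q$. Let $I$ consist of $r+1$ of them, including the smallest and the largest, so that $\cT\subset\hull I$. Moving one point of $I$ through its position changes the sign of $[I]f=[I](f-Q)$. By \eqref{same}, $[I]g=0$.

Since $r\ge2$, we can fix $r$ indices that include both extremes. Let $\tilde Q\in V$ interpolate $g$ at the corresponding zeros. By what we just showed, $g=\tilde Q$ at every $x_j(Q)$. The map $Q\mapsto\tilde Q$ is smooth; call its derivative $\Lambda$. Differentiating in a direction $H\in V$ gives
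\[
(f-Q)'(x_j)\,\dot x_j=H(x_j),\qquad(g-\tilde Q)'(x_j)\,\dot x_j=(\Lambda H)(x_j).
\]
So evaluation at each $x_j$ is an eigenvector of $\Lambda^*$. There are at least $r+1$ such functionals on the $r$-dimensional space $V$, and any $r$ of them are independent. Hence $\Lambda=\eta(Q)\,\mathrm{Id}$. In coordinates, $\partial_l\eta=\partial_{l'}\partial_l\tilde Q_{l'}=0$ for any $l'\ne l$. So $\eta$ is constant, and $\tilde Q=Q_0+\eta Q$ for a fixed $Q_0\in V$.

Consequently $g=Q_0+\eta f$ at all the points $x_j(Q)$. As $Q$ runs over small constants, these points fill an interval in every cell. So $g=Q_0+\eta f$ everywhere. Comparing the jumps of the $(r-1)$th derivative gives $w(t_i)a_i=\eta z_i$. Finally $\eta>0$, because $a\ne0$ and $a_iz_i\ge0$.

\emph{Step 3.} The inequality $a^\top A_L^\cT z\ge0$ now says that the quadratic form $\mathsf q$ in \eqref{psd} is nonnegative near $z^0$. Since $\mathsf q(z^0)=0$, we get $2\mathsf q(h)=\mathsf q(z^0+h)+\mathsf q(z^0-h)\ge0$ for small $h$, and hence for all $h$.
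\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}(i)}

Fix a schedule $L$. For finitely supported $z$ and $z'$ on the dense set $\{w>0\}\setminus L$, put
\[
y(z)=\sum_tz(t)k(\cdot,t)|_L,\qquad
\mathsf b(z',z)=\sum_s\frac{z'(s)}{w(s)}\,D^rR_L[y(z)](s).
\]
Lemma~\ref{lem:psd} says that $\mathsf b(z,z)\ge0$. If $y(z')=0$, then $\mathsf b(z+cz',z+cz')=\mathsf b(z,z)+c\,\mathsf b(z',z)$ for all real $c$, so $\mathsf b(z',z)=0$. The map $z\mapsto y(z)$ is onto $\R^L$, because the functions $k(x,\cdot)$, $x\in L$, are continuous and linearly independent. Therefore $\mathsf b(z',z)=y(z')^\top B_L\,y(z)$ for a matrix $B_L$ with $y^\top B_Ly\ge0$.

Taking $z'$ to be a point mass gives \eqref{form} on a dense set, and continuity extends it to $(0,1)$. Thus $B_Ly=0$ exactly when $R_Ly\in V$. By R1 and the absence of blind spots, this happens exactly when $y\in V|_L$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}(ii)}

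Suppose $\sum_j\pi_jR_{I_j}\beta\in V$, and let $z=D^r\beta$. Let $b=\sum\pi_j1_{I_j}$, summed over the segments. For the schedules, put $y_j=\beta|_{I_j}$, $g_j=\sum_x(B_{I_j}y_j)_xk(x,\cdot)$ and $g=\sum\pi_jg_j$. Then $bz+wg=0$ almost everywhere. By \eqref{kernels}, $B_{I_j}y_j\perp V|_{I_j}$, so Taylor's formula gives
\[
\int zg=\sum\pi_j\,y_j^\top B_{I_j}y_j .
\]
Where $b>0$, we have $zg=-wg^2/b\le0$. The set $\{b=0\}$ is a finite union of intervals. On it $wg=0$, so $g=0$ almost everywhere there, because $g$ is piecewise polynomial and $\{w>0\}$ is open and dense. Hence $\int zg\le0$, and strict admissibility forces $y_j\in V|_{I_j}$ for every schedule. Then $g=0$ and $bz=0$, so $\beta$ also agrees with an element of $V$ on every segment. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}(iii)}

Suppose $r=1$ and there is no blind spot. Now $M_I$ is a positive multiple of the indicator of $\hull I$, apart from the endpoints. Write $\nu_{ab}$ for $\nu_{\{a,b\}}$. Fix a minimal schedule $I_0$ and an open interval $O\subset\hull{I_0}$ on which $\nu_{I_0}>0$. Put $n_{ab}=\nu_{ab}/\nu_{I_0}$ on $O$. Lemma~\ref{lem:sign}(a) yields two identities.

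First, let $I$ be minimal and let $s<t$ lie in $\hull I$. Pair $I$ with $\{s+\epsilon,t+\epsilon\}$ at the points $s,t$. The determinant of the $M$'s changes sign with $\epsilon$. By R2,
\begin{equation}\label{par}
(\nu_{st}(s),\nu_{st}(t))\text{ and }(\nu_I(s),\nu_I(t))\text{ are linearly dependent.}
\end{equation}

Second, let $a<s<b<t<c$ lie in $O$. Use the schedules $\{a,b+\epsilon\}$, $I_0$ and $\{b-\epsilon,c\}$ at the points $s,b,t$. Their indicator rows are $(1,\iota,0)$, $(1,1,1)$ and $(0,\iota,1)$, where $\iota=1\{\epsilon>0\}$. The determinant $1-2\iota$ changes sign, so the determinant of the $\nu$'s vanishes at $\epsilon=0$. With $f=n_{ab}-n_{ab}(b)$ and $g=n_{bc}-n_{bc}(b)$, this reads
\begin{equation}\label{fg}
f(s)g(t)=f(t)g(s),\qquad s\in(a,b),\ t\in(b,c).
\end{equation}

The numbers $n_{ab}(b)$ and $n_{bc}(b)$ cannot both vanish. Otherwise $(f,g)=(n_{ab},n_{bc})$ takes a nonzero value on each of $(a,b)$ and $(b,c)$. By \eqref{fg}, all its values on $(a,c)$ then lie on one line through the origin, contradicting Lemma~\ref{lem:sign}(c).

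Now either $n_{ab}(b)\ne0$ for a dense set of pairs $a<b$ in $O$, or $n_{ab}(b)=0$ on an open rectangle $O_1\times O_2$. In the second case $n_{bc}(b)\ne0$ for all $b<c$ in $O_2$. So, after shrinking $O$, the first vector in \eqref{par} is nonzero for a dense set of pairs $s<t$ in $O$. Applying \eqref{par} to $I_0$ and to $\{a,b\}$ shows that $n_{ab}$ is constant on $[a,b]$ for all $a<b$ in $O$.

Thus $f=0$ on $[a,b]$ and $g=0$ on $[b,c]$, and \eqref{fg} becomes $f(t)g(s)=0$. So $f$ or $g$ vanishes on all of $(a,c)$. Then $\nu_{ab}$ or $\nu_{bc}$ is a multiple of $\nu_{I_0}$ on $(a,c)$, which again contradicts Lemma~\ref{lem:sign}(c). \qed

\subsubsection*{Proof of Corollary~\ref{cor:interp}}

(i) Let $\mathcal M_I$ be the space of functions $g=\sum_xc_xk(x,\cdot)$ with $c\perp V|_I$. They are supported in $[\min I,\max I]$ and satisfy $\int gD^rf=c^\top f|_I$. For any weight, $\int wg^2$ is positive definite on $\mathcal M_I$. Hence each $y$ has exactly one interpolant $f$ with $D^rf=wg$ for some $g\in\mathcal M_I$. If $h|_I=0$, then $\int gD^rh=0$, so
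\[
\int\frac{(D^rf+D^rh)^2}{w}=\int wg^2+\int\frac{(D^rh)^2}{w}.
\]
Thus $f$ is the unique minimizer. Necessity now follows from Theorem~\ref{thm:main}(i) and \eqref{kernels}. Conversely, the map $B_I:y\mapsto c$ has kernel $V|_I$ and satisfies $y^\top B_Iy=\int wg^2$. It is strictly admissible, so Theorem~\ref{thm:main}(ii) applies.

(ii) The case $r=1$ is Theorem~\ref{thm:main}(iii). Let $r\ge2$ and suppose there is no blind spot. By \eqref{form} and \eqref{kernels}, $\nu_I=c_IwM_I$ on all of $(0,1)$ for minimal $I$, and by assumption $\nu_I\in C^{r-1}$. Take $x$ with $w(x)>0$. A schedule with $x\in\hull I\setminus I$ shows that $w$ is $C^{r-1}$ near $x$. A schedule with $\min I=x$ then shows that $(t-x)_+^{r-1}$ is $C^{r-1}$ near $x$, which is false. \qed

\subsection{Technical Details for Section~\ref{sec:grid}}

\subsubsection*{Proof of Theorem~\ref{thm:grid}}

Let $\Pi$ be the orthogonal projection of $\R^\cG$ onto $H=V^\perp$, and put $\bar R_If=\Pi R_I(f|_I)$. Suppose there is no regression blind spot. Consider a relation $\sum_j(\bar R_{I_j}f_j)f_j^\top=0$ with $f_j\in H$ not all zero. Let $\vb$ list a basis of the span of the $f_j$, and write $f_j=\vx_j^\top\vb$. Then $\sum_j\vx_j\bar R_{I_j}(\vx_j^\top\vb)=0$, so $f_j|_{I_j}\in V|_{I_j}$ for every $j$.

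Hence the convex cone generated by the matrices $(\bar R_If)f^\top$, $f\in H$, does not contain $-(\bar R_\cG f)f^\top$ for any $f\in H\setminus\{0\}$. It is a proper convex cone in $H\otimes H$, so it lies in a closed half-space. That is, there is a nonzero linear map $\Lambda:H\to H$ with
\begin{equation}\label{acc}
f^\top\Lambda\bar R_If\ge0\qquad\text{for all }I\text{ and all }f\in H .
\end{equation}

We show that $\Lambda$ is invertible. Suppose $\Lambda^\top f=0$ with $f\in H\setminus\{0\}$. By \eqref{kernels} and \eqref{acc}, $\Lambda\bar R_If=0$ for all $I$. For minimal $I$, write $\bar R_If=\bar\nu_I\,[I]f$. Then $\Lambda\bar\nu_I=0$ whenever $[I]f\ne0$. Independent functionals $[I_j]$ have independent vectors $\bar\nu_{I_j}$. Otherwise a relation $\sum_jc_j\bar\nu_{I_j}=0$ and a $\beta$ with $[I_j]\beta=c_j$ would form a blind spot. So we reach the contradiction $\Lambda=0$ once we know that the functionals $[I]$ with $[I]f\ne0$ span the dual of $H$.

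Let $g$ be annihilated by all of them. Fix one such $I$, and subtract a polynomial so that $g|_I=0$. Let $x\notin I$. Any two of the sets obtained by exchanging one point of $I$ for $x$ share $r$ points and together cover $I$. So the divided difference of $f$ cannot vanish on both. The divided difference of $g$ therefore vanishes on one of them, which gives $g(x)=0$. Thus the original $g$ lies in $V$, as required.

Put $K=\Lambda^{-1}\Pi$ and $B=\Lambda\bar R_I$, regarded as a $\cG\times\cG$ matrix. Since $B=\Pi B\Pi$, \eqref{acc} gives $f^\top Bf\ge0$ on $\R^\cG$. The columns of $B$ outside $I$ vanish, and by \eqref{kernels} so do the rows. Its $I\times I$ block $B_I$ satisfies \eqref{krig}, because $\bar R_I=KB$. Its kernel is $V|_I$, by R1 and the absence of blind spots.

Conversely, assume \eqref{krig} with strictly admissible $B_I$, and put $y_j=\vx_j^\top\vb|_{I_j}$. Extended by zero, $B_{I_j}y_j$ lies in $H$. So $\sum_j\pi_j\vx_jR_{I_j}y_j\in V^p$ implies $\sum_j\pi_j\vx_jB_{I_j}y_j=0$. Pairing with $\vb$ gives $\sum_j\pi_jy_j^\top B_{I_j}y_j=0$, and hence $y_j\in V|_{I_j}$ for all $j$. \qed

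\begin{thebibliography}{99}
\bibitem{PHS} Y. Park, K. Han and D. G. Simpson. Testing linear operator constraints in functional response regression with incomplete response functions. \emph{Electron. J. Stat.} 17 (2023), 3143--3180. Preprint arXiv:2212.01419.
\bibitem{ZC} J.-T. Zhang and J. Chen. Statistical inferences for functional data. \emph{Ann. Statist.} 35 (2007), 1052--1079.
\bibitem{SLCR} A.-M. Staicu, Y. Li, C. M. Crainiceanu and D. Ruppert. Likelihood ratio tests for dependent data with applications to longitudinal and functional data analysis. \emph{Scand. J. Stat.} 41 (2014), 932--949.
\bibitem{Wang} Q. Wang. Two-sample inference for sparse functional data. \emph{Electron. J. Stat.} 15 (2021), 1395--1423.
\bibitem{MD} B. Mostafaiy and M. A. Dawood. Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307 (2026).
\bibitem{PS} V. Patilea and M. Saidi. Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889 (2026).
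\bibitem{Wahba} G. Wahba. \emph{Spline Models for Observational Data}. SIAM, 1990.
\bibitem{HR} N. E. Heckman and J. O. Ramsay. Penalized regression with model-based penalties. \emph{Canad. J. Statist.} 28 (2000), 241--258.
\bibitem{CKWY} D. Cox, E. Koh, G. Wahba and B. S. Yandell. Testing the (parametric) null model hypothesis in (semiparametric) partial and generalized spline models. \emph{Ann. Statist.} 16 (1988), 113--119.
\bibitem{VSL} G. Verbeke, B. Spiessens and E. Lesaffre. Conditional linear mixed models. \emph{Amer. Statist.} 55 (2001), 25--34.
\bibitem{RT} P. Richt\'arik and M. Tak\'a\v c. Stochastic reformulations of linear systems: algorithms and convergence theory. \emph{SIAM J. Matrix Anal. Appl.} 41 (2020), 487--524.
\bibitem{Lom} M. Lombardi. Interpolation and smoothing. arXiv:astro-ph/0208533 (2002).
\bibitem{MFR} S. M\"uller, E. Feliu, G. Regensburger, C. Conradi, A. Shiu and A. Dickenstein. Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry. \emph{Found. Comput. Math.} 16 (2016), 69--97.
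\bibitem{FP} M. Fiedler and V. Pt\'ak. Some generalizations of positive definiteness and monotonicity. \emph{Numer. Math.} 9 (1966), 163--172.
\bibitem{BBP} G. P. Barker, A. Berman and R. J. Plemmons. Positive diagonal solutions to the Lyapunov equations. \emph{Linear Multilinear Algebra} 5 (1978), 249--256.
\bibitem{CS} H. B. Curry and I. J. Schoenberg. On P\'olya frequency functions IV: the fundamental spline functions and their limits. \emph{J. Analyse Math.} 17 (1966), 71--107.
\bibitem{Sch} L. L. Schumaker. \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press, 2007.
\end{thebibliography}

\end{document}
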